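# THE COST OF MULTI-TARGET DESIGN UNDER GAUSSIAN PROCESS PRIORS, UP TO LOGARITHMIC FACTORS

Claude

*Autonomous unpublished manuscript*

Designing a metamaterial means matching thousands of target responses with one expensive simulator. Multi-target Bayesian optimization shares every simulation among all targets, but how much sharing can save has been known only from experiments. This paper determines the cost, up to logarithmic factors, for every finite target list in a fixed bounded set. We assume exact evaluations and a squared-distance loss with a log-Gaussian residual term. The response is drawn from known, independent Matérn priors of common smoothness ν. If each target must receive an evaluated design with expected excess loss at most ε, the optimal expected number of evaluations is a Hausdorff content of the list at scale ε^α. Here α = 0 for ν ≤ 1, α = 1 − 1/ν for 1 < ν ≤ 2, and α = 1/2 for ν > 2. Thus, for ν ≤ 1, polylogarithmically many evaluations serve all targets at once. Greedy maximization of the exact summarized expected improvement, with a posterior stopping rule, attains this cost up to logarithms of the accuracy and of the number of targets. Its published closed-form substitute can fail to converge. We also determine the cost when reported designs need not be evaluated, in which case ν = 2 is the hardest smoothness.

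*Keywords and phrases:* Multi-target design, expected improvement, average-case complexity, Gaussian process, design of computer experiments.

## 1. Introduction.

A metamaterial is assembled from unit cells, each of which must show a prescribed response over a band of frequencies. The response of a candidate geometry is found by a costly simulation. Yang, Ji and Deng (2021) formulated this task as the Multi-Target Design (MTD) problem. They observed that the loss of a design $x$ for a constant target $z$ is

$$d_z(x)=(e(x)-z)^2+\exp v(x),$$

where the mean $e$ and the log-variance $v$ of the response curve do not involve $z$. One simulation therefore scores a design for all $K$ targets. They modeled $e$ and $v$ by Gaussian processes and proposed to add up the expected improvements of the pending targets. In their experiments this saved many evaluations.

Two questions follow. How many evaluations does a given list of targets require? And how far from the best possible strategy is the greedy, summarized rule? Neither is answered by the existing theory, to our knowledge.

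The nearest relative of the MTD problem is single-target optimization by expected improvement [Jones, Schonlau and Welch (1998)]. For objectives in a reproducing kernel Hilbert space (RKHS), Vazquez and Bect (2010) proved consistency and Bull (2011) gave rates. Vazquez and Petit recently obtained the minimax rate $n^{-\nu/d}$ [see the account in Wang et al. (2026)]. For objectives drawn from the prior, Vazquez and Bect (2011) described the average behavior of adaptive search as an open problem. Consistency in that setting follows from a supermartingale argument [Bect, Bachoc and Ginsbourger (2019)]. Specially constructed algorithms have polylogarithmic cost for Brownian motion [Grill, Valko and Munos (2018)] and for smooth paths with a regular optimum [de Freitas, Smola and Zoghi (2012)]. Applied target by target, such results give a cost proportional to $K$.

A second relative is optimization under an uncertain utility. The summarized expected improvement is an instance of the criterion of Astudillo and Frazier (2020), which is Bayes optimal for one step. Parallel search for several specifications has been studied empirically by Jiang et al. (2026).

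A more distant relative is the geometry of random convex hulls, since solving all targets amounts to finding part of the convex hull of the image of $(e,\,e^2+\exp v)$. The extreme points of planar Brownian motion have dimension zero [Evans (1985)]. Integrated fractional Brownian motion of index $H$, with a parabolic drift, touches its convex minorant on a set of dimension $H$ [Sinai (1992); Molchan (2017)]. These one-parameter results anticipate our exponents for $\nu<2$, but do not concern search.

In this paper we answer both questions, up to logarithmic factors, when the response is drawn from a known Matérn or Gaussian-kernel prior and is evaluated exactly. The answer holds for every target list and all dimensions. The summarized rule, computed exactly and stopped suitably, is nearly optimal. It even competes with a designer who knows the whole response and pays only to simulate the designs that are finally reported.

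Section 2 gives the model and the optimal cost. Section 3 treats the summarized expected improvement. Section 4 examines two alternatives, and Section 5 concludes. Proofs are in the Appendix.

## 2. The cost of multi-target design.

### 2.1. The response model.

Let $\Omega=[0,1]^d$ and let $F=(e,v):\Omega\to\mathbb R^p\times\mathbb R$ be the response. The targets form a set $Z=\{z_1,\dots,z_K\}$ in the ball $\{|z|\le B\}$ of $\mathbb R^p$, where $B\ge1$. Put

$$\ell_z(y)=|y_e-z|^2+\exp(y_v),\qquad d_z=\ell_z\circ F,\qquad m_z=\min_\Omega d_z ,$$

and abbreviate the subscript $z_k$ to $k$. The model of Yang, Ji and Deng has $p=1$. General $p$ covers target curves in a $p$-dimensional function space, with $e$ the projection of the response and $\exp v$ its squared residual norm.

Throughout, the coordinates of $F$ are independent stationary Gaussian processes with known means and covariances, of one of two kinds:

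- Matérn processes of a common smoothness $\nu\in(0,\infty)$, with arbitrary positive variances and length scales. Their spectral densities are comparable to $(1+|\omega|^2)^{-\nu-d/2}$.
- Processes with a common Gaussian correlation function and arbitrary positive variances. We then write $\nu=\infty$.

The positive constants $c,C,\varepsilon_0$ depend only on the prior, $d$, $p$ and $B$.

A *strategy* evaluates $F$ at adaptively chosen points $x_1,x_2,\dots$, stops at a time $\tau\ge1$, and reports a design $\hat x_k$ for each target. It may randomize. It is *$\varepsilon$-accurate* if $\mathbb E[d_k(\hat x_k)-m_k]\le\varepsilon$ for every $k$. It is *verified* if every reported design has been evaluated, as in the algorithms of Yang, Ji and Deng. Let $N_f(Z,\varepsilon)$ be the infimum of $\mathbb E\tau$ over verified $\varepsilon$-accurate strategies.

### 2.2. The effective number of targets.

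For $\delta>0$ define

$$\mathcal K(Z,\delta)=\inf\Big\{\sum_i(r_i/\delta)^d:\ Z\text{ is covered by closed balls of radii }r_i\ge\delta\Big\}.$$

This is a normalized $d$-dimensional Hausdorff content. It lies between $1$ and $K$ and is nonincreasing in $\delta$. It satisfies $\mathcal K(Z,\delta/t)\le t^d\mathcal K(Z,\delta)$ for $t\ge1$. When $p\le d$, it is comparable to the number of balls of radius $\delta$ needed to cover $Z$. When $Z$ is $\delta$-dense in the target ball and $\delta\le 1$, it is comparable to $\delta^{-\min(p,d)}$.

Set

$$\beta=\min(\nu,2),\qquad\gamma=\min(\nu,1),\qquad \alpha=1-\frac\gamma\beta=\begin{cases}0,&\nu\le1,\\ 1-1/\nu,&1<\nu\le2,\\ 1/2,&\nu>2.\end{cases}$$

**Theorem 1.** *Under the model of Section 2.1, for every $Z$ and every $\varepsilon\le\varepsilon_0$,*

$$\frac{\mathcal K(Z,\varepsilon^\alpha)}{\log^C(1/\varepsilon)}\ \le\ N_f(Z,\varepsilon)\ \le\ \mathcal K(Z,\varepsilon^\alpha)\,\log^C(1/\varepsilon).$$

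*The lower bound holds even for verified strategies that are told $F$ in advance.*

For $\nu\le1$ the cost is polylogarithmic in $1/\varepsilon$, whatever $K$ may be. For $K$ equally spaced targets filling an interval, it is $\min(K,\varepsilon^{-1/3})$ under the Matérn-3/2 prior and $\min(K,\varepsilon^{-1/2})$ under the Gaussian kernel, up to logarithms. Informally, a rough response has sharp minima, and a sharp minimum stays optimal while the target moves.

## 3. Bayesian optimization with the exact summarized improvement.

### 3.1. The algorithm.

Write $\mathbb E_n$ and $\mathbb P_n$ for conditioning on the first $n$ evaluations and on any auxiliary randomness. Define the best loss, the posterior regret and the target-specific expected improvement by

$$d^*_{k,n}=\min_{i\le n}d_k(x_i),\qquad r_{k,n}=\mathbb E_n[d^*_{k,n}-m_k],\qquad I_{k,n}(x)=\mathbb E_n\big[(d^*_{k,n}-d_k(x))_+\big].$$

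**Algorithm 1.** Evaluate $n_0\ge1$ pilot points and declare all targets pending. For $n=n_0,n_0+1,\dots$:

1. **Status updating.** Remove targets by any rule based on the data. Let $\mathcal P_n$ be the set still pending.
2. **Stopping.** If $\sum_{k\in\mathcal P_n}r_{k,n}\le\varepsilon|\mathcal P_n|$, set $\tau=n$ and report the best evaluated design for each target.
3. **Next query.** Evaluate a point $x_{n+1}$ at which $\sum_{k\in\mathcal P_n}I_{k,n}$ is at least half its maximum.

### 3.2. Near-optimality of the algorithm.

**Theorem 2.** *Under the model of Section 2.1, for every $Z$, every $\varepsilon\le\varepsilon_0$ and every removal rule,*

$$\mathbb E\tau\le n_0+\mathcal K(Z,\varepsilon^\alpha)\log^C(K/\varepsilon).$$

*(a) If target $k$ is removed once $r_{k,n}\le\varepsilon$, then Algorithm 1 is $\varepsilon$-accurate, and $\mathbb E\tau\le n_0+N_f(Z,\varepsilon)\log^C(K/\varepsilon)$.*

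*(b) If target $k$ is removed once $d^*_{k,n}\le\varepsilon_k$, for given tolerances $\varepsilon_k$, then for every $\Delta>0$,*

$$\mathbb P\big(\mathcal P_\tau\ne\emptyset,\text{ and }m_k\le\varepsilon_k-\Delta\text{ for all }k\big)\le\varepsilon/\Delta .$$

The rule in (b) is that of Yang, Ji and Deng. The theorem rests on the following fact, which holds however the earlier points were chosen.

**Proposition 1.** *Let $\varepsilon\le\varepsilon_0$ and $L=\log(K/\varepsilon)$. There is a function $W\ge1$ of $F$ with*

$$\mathbb EW\le L^C\mathcal K(Z,\varepsilon^\alpha),\qquad \mathbb EW^2\le\exp(CL),$$

*and with the following property. After any $n\ge1$ evaluations there is a list $S$ of at most $\mathbb E_nW$ designs such that*

$$r_{k,n}\le C\sum_{x\in S}I_{k,n}(x)\qquad\text{whenever }r_{k,n}\ge\varepsilon/2 .$$

A greedy step therefore removes a fraction of order $1/\mathbb E_nW$ of the total regret, in expectation. This use of a short comparison list follows Nemhauser, Wolsey and Fisher (1978), and posterior regret serves as a supermartingale as in Bect, Bachoc and Ginsbourger (2019). Bounding cost by a count of near-optimal cells follows Grill, Valko and Munos (2018). Our count uses small Cameron–Martin shifts and the location of the extremum, a device from persistence theory [Molchan (1999)]. The details are in Appendices A and B.

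## 4. Alternative approaches.

### 4.1. The closed-form acquisition function.

For ease of computation, Yang, Ji and Deng replace $I_{k,n}$ by the upper bound

$$\tilde I_{k,n}(x)=\mathbb E_n\big[((e^*-z_k)^2-(e(x)-z_k)^2)_+\big]+\mathbb E_n\big[(\exp v^*-\exp v(x))_+\big],$$

where $(e^*,v^*)$ is the response at the best design for target $k$. Theorem 2 does not survive this replacement.

**Proposition 2.** *Let $p=K=1$ and $z_1=0$. Start from $n_0$ independent uniform points and then repeatedly maximize $\tilde I_{1,n}$. For all large $n_0$, with probability at least $c$, the excess loss $d^*_{1,n}-m_1$ has the same positive value for every $n\ge n_0$.*

The bound rewards a gain in one term even when it is certain to be lost in the other. The convergence theorem of Yang, Ji and Deng concerns responses in the RKHS, so it is formally a different statement, and we do not use it. For $p=1$ the exact $I_{k,n}$ needs only a one-dimensional integral, because conditioning on $v(x)$ leaves truncated normal moments.

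### 4.2. Reporting designs without verification.

Let $\hat N_f(Z,\varepsilon)$ be the infimum of $\mathbb E\tau$ over all $\varepsilon$-accurate strategies. Put $\hat\alpha=\alpha$ for $\nu\le2$ and $\hat\alpha=1/(2\nu-2)$ for $\nu>2$.

**Theorem 3.** *Under the model of Section 2.1 with $\nu<\infty$, for every $Z$ and every $\varepsilon\le\varepsilon_0$,*

$$\frac{\mathcal K(Z,\varepsilon^{\hat\alpha})}{\log^C(1/\varepsilon)}\ \le\ \hat N_f(Z,\varepsilon)\ \le\ \mathcal K(Z,\varepsilon^{\hat\alpha})\,\log^C(1/\varepsilon).$$

*Table 1. Optimal cost, up to logarithmic factors, for a $\sqrt\varepsilon$-dense target list, with $q=\min(p,d)$.*

| Smoothness | Verified | Unverified |
|---|---|---|
| $\nu\le1$ | $1$ | $1$ |
| $1<\nu\le2$ | $\varepsilon^{-q(1-1/\nu)}$ | $\varepsilon^{-q(1-1/\nu)}$ |
| $2<\nu<\infty$ | $\varepsilon^{-q/2}$ | $\varepsilon^{-q/(2\nu-2)}$ |

For dense lists, then, trusting a surrogate saves a power of $\varepsilon$ exactly when $\nu>2$.

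## 5. Conclusions.

Under a known Matérn or Gaussian-kernel prior, the cost of multi-target design is governed by the geometry of the target list at a single scale, which the smoothness determines. The exact summarized expected improvement attains the verified cost, up to logarithmic factors, without being told that scale.

The results have limits. The powers of the logarithm are large and grow with the dimensions. We count simulations, and not the work of maximizing the acquisition function or computing posterior regrets. Estimated hyperparameters, noisy evaluations and losses without the term $\exp v$ are not covered.

## APPENDIX

## Appendix A. Counting near-optimal cubes.

In this appendix $L$ is any number with $L\ge\log(1/\varepsilon)$. We take $\varepsilon_0$ small, so that a factor $L$ absorbs any constant. A *cube of level $j$* is a closed dyadic cube $Q\subset\Omega$ with side $h=2^{-j}$ and center $x_Q$. Only levels with $h^\beta\ge\varepsilon^2$ occur, so $j\le CL$.

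### A.1. Standard facts.

Let $\mathcal H$ be the RKHS of $F$ on $\Omega$. For $\nu<\infty$ its coordinates are restrictions of the Sobolev space $H^{\nu+d/2}(\mathbb R^d)$. For every $\nu$ it is dense in the continuous functions, so the prior has full support in the uniform norm. See Bogachev (1998) for the Gaussian theorems used below.

**(G1) Regularity.** Let $\operatorname{lg}t=\log(3+1/t)$. For finite $a\in(0,\nu]$ and $q=\lceil a\rceil-1$, put

$$\|f\|_a=\sum_{i\le q}\|D^if\|_\infty+\sup_{x\ne y}\frac{|D^qf(x)-D^qf(y)|}{|x-y|^{a-q}\operatorname{lg}|x-y|}.$$

The spectral density gives $\mathbb E|D^qF(x)-D^qF(y)|^2\le C|x-y|^{2(a-q)}\operatorname{lg}|x-y|$. Hence $\|g\|_a\le C\|g\|_{\mathcal H}$. By Dudley's modulus of continuity and Fernique's theorem, $\mathbb P(\|F\|_a>u)\le C\exp(-cu^2)$.

**(G2) Conditioning.** After adaptive evaluations, $F$ is Gaussian with independent coordinates. The conditional standard deviation of a continuous linear functional is its supremum over those functions in the unit ball of $\mathcal H$ that vanish at the evaluated points. In particular, conditioning reduces variances. Since the coordinates have equivalent RKHS norms, their conditional standard deviations at a point are comparable.

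**(G3) Shifts.** If $\|g\|_{\mathcal H}\le1/T\le1$, then for every Borel set $E$,

$$\mathbb P(F\in E)\le5\,\mathbb P(F\in E+g)+\exp(-T^2/2).$$

Indeed, the Cameron–Martin formula gives $\mathbb P(F\in E+g)=\mathbb E[1_E(F)\exp(-\hat g-\|g\|_{\mathcal H}^2/2)]$ with $\hat g\sim N(0,\|g\|_{\mathcal H}^2)$. Now restrict to $\{\hat g\le1\}$.

Set

$$U=\|F\|_\beta,\qquad\Lambda=L\exp\lceil U\rceil .$$

Then $\exp(-U)\le d_z\le C\exp U$ on $\Omega$.

### A.2. One objective.

Call a cube $Q$ *low* for a function $\phi$ if some $x\in Q$ satisfies

$$\phi(y)\ge\phi(x)-\Lambda^5h^\beta-\Lambda^{-6}|y-x_Q|^\beta\qquad\text{for all }y\in\Omega .$$

**Lemma 1.** *Fix a level $j$, a target $|z|\le B$, a vector $\theta\in\mathbb R^d$ and an integer $u\ge1$. Let $\phi=d_z-\langle\theta,\cdot\rangle$. Then*

$$\sum_{Q\text{ of level }j}\mathbb P\big(Q\text{ is low for }\phi,\ \lceil U\rceil=u\big)\le L^C\exp(-cu^2).$$

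*Proof.* We first construct functions $g_Q$, of RKHS norm at most $CL$, such that

$$0\le g_Q(y)\le C|y-x_Q|^\beta\ \text{ on }\Omega,\qquad g_Q(y)\ge c|y-x_Q|^\beta\ \text{ if }|y-x_Q|\ge h .$$

For $2<\nu<\infty$ take $|y-x_Q|^2$. For $\nu=\infty$ multiply this by the Gaussian kernel centered at $x_Q$, which gives a combination of derivatives of that kernel. For $\nu\le2$ take

$$g_Q(y)=\sum_{i=0}^j2^{-i\nu}\psi\big(2^i(y-x_Q)\big),$$

where $\psi\in C_c^\infty$ has values in $[0,1]$, vanishes for $|y|\le1/4$, and equals $1$ for $1/2\le|y|\le\sqrt d$. By scaling, each summand has bounded norm in $H^{\nu+d/2}$.

Let $E_Q$ be the event in the statement. On it, $\Lambda$ equals $T:=L\exp u$. Replace $v$ by $v+g$, where $g=T^{-4}g_Q$ has RKHS norm at most $T^{-2}$. Denote the new objective by $\phi'$. On $E_Q$ we have $g/T\le\phi'-\phi\le2Tg$. So, for $|y-x_Q|\ge h$,

$$\phi'(y)-\phi'(x)\ge(cT^{-5}-T^{-6})|y-x_Q|^\beta-2T^5h^\beta .$$

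This is positive when $|y-x_Q|\ge T^{11/\beta}h$.

The shifted response thus has two properties: its $\|\cdot\|_\beta$ norm is at least $u-2$, and all minimizers of its objective lie within $T^{11/\beta}h$ of $x_Q$. A given response has the second property for at most $T^C$ cubes. By (G3),

$$\sum_Q\mathbb P(E_Q)\le5T^C\,\mathbb P(U\ge u-2)+2^{jd}\exp(-T^4/2).$$

The lemma follows from (G1). ∎

### A.3. All targets.

For a cube $Q$ let

$$Z_Q=\{z\in Z:\ \min_Qd_z\le m_z+\Lambda^4h^\beta\}.$$

Write $\operatorname{osc}$ for maximum minus minimum. Let $n_Q$ be the largest size of a subset of $Z_Q$ whose distinct elements satisfy

$$\operatorname{osc}_Q\langle e,z-z'\rangle\ge\Lambda^{-10}h^\beta .$$

Note that $n_Q\ge1$ whenever $Z_Q\ne\emptyset$.

**Lemma 2.** *For each $a\ge0$ there is a constant $C_a$ such that, at every level,*

$$\mathbb E\Big[\Lambda^a\sum_Qn_Q\Big]\le L^{C_a}\,\mathcal K(Z,h^{\beta-\gamma}).$$

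*Proof.* Put $\delta=h^{\beta-\gamma}$. Since $n_Q$ is subadditive in $Z$, we may assume that $Z$ lies in a ball of radius $r\ge\delta$ and prove the bound $L^{C_a}(r/\delta)^d$.

Work on $\{\lceil U\rceil=u\}$, with $T=L\exp u$ and $\kappa=T^{-12}$. Fix a $\kappa$-net $Z_0\subset Z$. If $\nu>1$, let $A_Q=De(x_Q)$ and fix a $\kappa\delta$-net $\Theta$ of the ball of radius $4ur$ in $\mathbb R^d$. If $\nu\le1$, let $A_Q=0$ and $\Theta=\{0\}$. These nets are deterministic, and can be chosen with $|Z_0||\Theta|\le T^C(r/\delta)^d$.

Give each $z\in Z_Q$ a label $(z_0,\theta)\in Z_0\times\Theta$ with

$$|z-z_0|\le\kappa,\qquad|2A_Q^{\mathsf T}(z-z_0)-\theta|\le\kappa\delta .$$

By the definition of $U$,

$$|e(y)-e(x_Q)-A_Q(y-x_Q)|\le CuL\,(|y-x_Q|+h)^\beta .$$

When $\nu>1$ we also have $\delta|y-x_Q|\le(|y-x_Q|+h)^\beta$. Therefore

$$2\langle e(y),z-z_0\rangle=\text{const}+\langle\theta,y\rangle+O\big(T^{-11}(|y-x_Q|^\beta+h^\beta)\big).\tag{A.1}$$

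Since $d_z=d_{z_0}-2\langle e,z-z_0\rangle+\text{const}$, (A.1) shows that $Q$ is low for $d_{z_0}-\langle\theta,\cdot\rangle$. It also shows that two targets with the same label have $\operatorname{osc}_Q\langle e,z-z'\rangle<T^{-10}h^\beta$.

Hence $n_Q$ is at most the number of labels for which $Q$ is low. Apply Lemma 1 to each label, multiply by $T^a$, and sum over $u$. ∎

## Appendix B. Proofs of Proposition 1, Theorem 2 and the upper bound in Theorem 1.

### B.1. Proof of Proposition 1.

Fix the data and drop the index $n$. Write $b_k=d^*_{k,n}$ and $R_k=b_k-m_k$. Write $F=\mu+\xi$ with $\mu=\mathbb E_nF$, and put

$$\sigma(x)^2=\mathbb E_n|\xi(x)|^2,\qquad\rho(x,x')^2=\mathbb E_n|\xi(x)-\xi(x')|^2,\qquad\lambda=L\max_k\max(b_k,1/b_k).$$

Then $L\le\lambda\le C\Lambda$. From the form of the loss,

$$\ell_k(y)\le b_k\quad\Longrightarrow\quad|\nabla\ell_k|+|\nabla^2\ell_k|\le C\lambda\ \text{ within distance 3 of }y.\tag{B.1}$$

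Let $s_0\ge1$ be a constant bounding the prior value of $\sigma$, and let $s_j=s_02^{-j\beta}$. We consider only targets with $r_k\ge\varepsilon/2$. For these let $j_k$ be the least $j\ge0$ with $s_j\le r_k$. Then $j_k\le J$, where $J$ is the last level with $s_J\ge\varepsilon/8$.

**Step 1: a confidence event.** Let $\eta=\varepsilon\lambda^{-20}$. Let $\mathcal E$ be the event that, for all $x,x'$,

$$|\xi(x)|\le\tfrac\lambda2(\sigma(x)+\eta),\qquad|\xi(x)-\xi(x')|\le\tfrac\lambda2(\rho(x,x')+\eta).$$

A grid of mesh $\eta^{4/\gamma}$ has at most $\exp(C\lambda)$ points. By Gaussian tails and a union bound, the inequalities hold on the grid without $\eta$, except with probability $\exp(-c\lambda^2)$.

To pass to all points, use $\rho(x,x')\le C|x-x'|^{\gamma/2}$ and $\mathbb P_n(\|\xi\|_\gamma>\lambda)\le C\exp(-c\lambda^2)$. The latter follows from (G1), (G2) and Anderson's inequality. Thus

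$$\mathbb P_n(\mathcal E^c)\le\varepsilon/(8\lambda).$$

Since $R_k\le b_k\le\lambda$, we get $\mathbb E_n[R_k1_{\mathcal E^c}]\le r_k/4$.

**Step 2: classes.** Let $Q$ have level $j\le J$, and write $s=s_j$. Cover $\{x\in Q:\sigma(x)\le s\}$ by as few compact subsets as possible, called *classes*, on each of which

$$\rho(x,x')\le\lambda^{-12}s,\qquad|\mu(x)-\mu(x')|\le\lambda^{-12}.$$

The classes depend only on the data. On $\mathcal E$, points of one class satisfy

$$|\xi(x)|\le\lambda s,\qquad|\xi(x)-\xi(x')|\le\lambda^{-11}s.\tag{B.2}$$

We claim that on $\mathcal E$ the cube $Q$ has at most $\Lambda^C$ classes. Split $Q$ into subcubes of side $h/\lceil\lambda^{14/\beta}\rceil$. On each subcube, by (G1) and (G2), $\xi(x)$ is within $\lambda^{-13}s$ in $L^2(\mathbb P_n)$ of its Taylor polynomial at the center. Here the degree is $0$ if $\nu\le1$ and $1$ otherwise.

As $x$ varies, these polynomials lie in a subspace of $L^2(\mathbb P_n;\mathbb R^{p+1})$ of dimension at most $d+1$. Its ball of radius $2s$ is covered by $\lambda^C$ balls of radius $\lambda^{-13}s$. This meets the condition on $\rho$.

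On $\mathcal E$ we have $|\mu|\le U+\lambda s\le C\Lambda$ on the set being covered. So the condition on $\mu$ costs a further factor $\Lambda^C$, and the claim follows.

**Step 3: the list.** Call target $k$ *active* for a class $\mathcal C$ of level $j$ if $j\le j_k$ and there exist $x\in\mathcal C$ and $y$ with

$$|y-\mu(x)|\le\lambda s,\qquad\ell_k(y)\le b_k .$$

Among the active targets choose a maximal set of *leaders*, any two of which satisfy

$$\operatorname{osc}_{\mathcal C}\langle\mu_e,z-z'\rangle\ge\lambda^{-9}s .$$

For every class and each of its leaders $z'$, put into $S$ a minimizer of $\ell_{z'}\circ\mu$ over the class. Repetitions are counted.

**Step 4: the length of the list.** Let $k$ be a leader of a class in $Q$. By Markov's inequality, the event $\mathcal E\cap\{R_k\le4r_k\}$ has posterior probability at least $1/2$. We show that $z_k\in Z_Q$ on this event.

If $\lambda s>1$, then $d_k\le\Lambda\le\Lambda\lambda s\le\Lambda^4h^\beta$ everywhere. If $\lambda s\le1$, then $1\le j\le j_k$, so $r_k<s_{j-1}\le4s$. The pair $x,y$ witnessing activity has $|F(x)-y|\le2\lambda s$. By (B.1),

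$$d_k(x)\le b_k+C\lambda^2s\le m_k+16s+C\lambda^2s\le m_k+\Lambda^4h^\beta .$$

Moreover, by (B.2), two leaders of a class satisfy $\operatorname{osc}_Q\langle e,z-z'\rangle\ge\Lambda^{-10}h^\beta$ on $\mathcal E$. So on $\mathcal E$ at most $n_Q$ leaders of a class lie in $Z_Q$. Summing the probabilities over all classes and leaders gives

$$|S|\le\mathbb E_nW,\qquad W:=2\Lambda^C\sum_{j\le J}\ \sum_{Q\text{ of level }j}n_Q .$$

We have $W\ge1$ because $n_\Omega\ge1$. Since $h^{\beta-\gamma}\ge c\varepsilon^\alpha$ at these levels, Lemma 2 gives the bound on $\mathbb EW$. The bound on $\mathbb EW^2$ follows from $n_Q\le K$ and (G1).

**Step 5: each class is represented.** Let $k$ be active for $\mathcal C$. By maximality, some leader $z'$ has $\operatorname{osc}_{\mathcal C}\langle\mu_e,z_k-z'\rangle\le\lambda^{-9}s$. Let $x'$ be its entry in $S$. We claim that on $\mathcal E$,

$$x\in\mathcal C,\ \ d_k(x)\le b_k\quad\Longrightarrow\quad d_k(x')\le d_k(x)+\lambda^{-8}s.\tag{B.3}$$

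If $\lambda s>1$, then $|F(x')-F(x)|\le2\lambda^{-11}s$, and (B.1) suffices. Suppose $\lambda s\le1$. The choice of $x'$ gives $\ell_k(\mu(x'))-\ell_k(\mu(x))\le2\lambda^{-9}s$.

Add $\xi(x)$ to both arguments. By the Hessian bound in (B.1), the difference changes by at most

$$C\lambda\,|\mu(x')-\mu(x)|\,|\xi(x)|\le C\lambda^{-10}s .$$

Then replace $\xi(x)$ by $\xi(x')$ in the first argument, at a further cost of $C\lambda^{-10}s$. All the arguments lie within distance $3$ of $F(x)$, so (B.1) applies throughout. This proves (B.3).

**Step 6: absorbing the error.** Put $\Delta=\lambda^{-8}s$. We claim that

$$\sigma(x')\ge s/8\quad\Longrightarrow\quad\mathbb E_n\big[(b_k+\Delta-d_k(x'))_+1_{\mathcal E}\big]\le C\,I_k(x').\tag{B.4}$$

Let $t=\lambda^{-2}s$, and let $w$ range over $0$ and the signed coordinate vectors of $\mathbb R^{p+1}$. For every $y$,

$$(b_k+\Delta-\ell_k(y))_+\le2\sum_w(b_k-\ell_k(y+tw))_+ .\tag{B.5}$$

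This is clear unless $|\ell_k(y)-b_k|<\Delta$. In that case one of the $p+1$ summands of $\ell_k(y)$ is at least $c/\lambda$. Moving its coordinate by $t$ in the right direction lowers $\ell_k$ by at least $ct/\lambda\ge2\Delta$, which gives (B.5).

By (G2), every coordinate of $\xi(x')$ has standard deviation at least $cs$. Hence a shift by $tw$ changes the density of $\xi(x')$ by a factor of at most $2$ on the ball of radius $\lambda s$. Integrating (B.5) proves (B.4).

**Step 7: conclusion.** Let $x^*$ minimize $d_k$, and let $j$ be the largest level with $j\le j_k$ and $\sigma(x^*)\le s_j$. Then $x^*$ lies in a class of level $j$. On $\mathcal E$, target $k$ is active for this class, as $y=F(x^*)$ shows. By (B.3),

$$R_k\le(b_k+\lambda^{-8}s_j-d_k(x'))_+$$

for an entry $x'$ of that class.

If $j=j_k$, the right side is at most $r_k/4+(b_k-d_k(x'))_+$. If $j<j_k$, then $\sigma(x^*)>s_j/4$, so $\sigma(x')\ge s_j/8$ and (B.4) applies to this entry. Bound the term of the random entry $x'$ by the sum of the corresponding terms over all entries, and take expectations. With Step 1,

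$$r_k\le\frac{r_k}4+\frac{r_k}4+C\sum_{x\in S}I_k(x).\qquad∎$$

### B.2. Proof of Theorem 2.

Let $\Psi_n=\sum_{k\in\mathcal P_n}r_{k,n}$. For $n_0\le n<\tau$ we have $\Psi_n>\varepsilon|\mathcal P_n|\ge\varepsilon$, and the targets with $r_{k,n}\ge\varepsilon/2$ contribute at least half of $\Psi_n$. Since $\mathbb E_nr_{k,n+1}=r_{k,n}-I_{k,n}(x_{n+1})$, Proposition 1 gives

$$\mathbb E_n\Psi_{n+1}\le\Psi_n\Big(1-\frac c{\mathbb E_nW}\Big).$$

Put $q=1/L$, $M_n=\mathbb E_nW^{1/(1-q)}$ and $\Phi_n=M_n^{1-q}\Psi_n^q$. Before time $\tau$ we have $M_n^{1-q}\ge\mathbb E_nW$ and $\Psi_n^q\ge1/3$. As $M_n$ is a martingale, Hölder's inequality yields

$$\mathbb E_n\Phi_{n+1}\le M_n^{1-q}(\mathbb E_n\Psi_{n+1})^q\le\Phi_n\Big(1-\frac{cq}{\mathbb E_nW}\Big)\le\Phi_n-\frac c{3L}.$$

Summing over $n$ gives $\mathbb E(\tau-n_0)\le CL\,\mathbb E\Phi_{n_0}$. Two more applications of Hölder's inequality, with $\mathbb E\Psi_{n_0}\le CK$, give

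$$\mathbb E\Phi_{n_0}\le(CK)^q(\mathbb EW)^{1-2q}(\mathbb EW^2)^q\le C\,\mathbb EW .$$

This proves the main bound.

In case (a), every pending target has $r_{k,n}>\varepsilon$, so $\mathcal P_\tau$ is empty. If target $k$ is removed at time $\tau_k$, its final expected excess loss is at most $\mathbb Er_{k,\tau_k}\le\varepsilon$. The comparison with $N_f$ follows from the lower bound proved in Appendix C.

In case (b), on the stated event the average of $d^*_{k,\tau}-m_k$ over $\mathcal P_\tau$ is at least $\Delta$. Its conditional expectation at time $\tau$ is at most $\varepsilon$, so Markov's inequality applies. ∎

### B.3. The upper bound in Theorem 1.

The excess losses of one design for $z$ and for $z'$ differ by at most $4U|z-z'|$. Choose a $c\varepsilon$-net inside $Z$, with at most $(C/\varepsilon)^p$ points. Run case (a) on the net, with accuracy $\varepsilon/2$ and $n_0=1$, and give each target the design of its nearest net point. ∎

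## Appendix C. The lower bounds in Theorems 1 and 3.

For $\nu\le1$ the bounds follow from $\tau\ge1$ and $\mathcal K(Z,1)\le B^d$. So let $\nu>1$, and take $L=\log(1/\varepsilon)$. Call $x$ *$t$-optimal for $z$* if $d_z(x)\le m_z+t$.

Let $\mathcal A$ be the event that:

- $\|e\|_\infty\le1$, and $v\le0$ at the center of $\Omega$;
- $\exp v\ge(B+1)^2+3$ outside $[1/4,3/4]^d$;
- $U\le u_0$.

By full support, $a_0=\mathbb P(\mathcal A)>0$ for a large constant $u_0$. On $\mathcal A$, all $1$-optimal points lie in $[1/4,3/4]^d$, and $\nabla d_z$ has modulus of continuity $Cr^{\beta-1}\operatorname{lg}r$. A step of length $t^{1/\beta}$ against the gradient then shows that, for $\varepsilon\le t\le4^{-\beta}$,

$$x\text{ is }t\text{-optimal for }z\quad\Longrightarrow\quad|\nabla d_z(x)|\le CLt^\alpha.\tag{C.1}$$

Let $h=2^{-j}\le1/4$ with $h^\beta\ge\varepsilon$. Say that $z$ and $z'$ *collide* if $\mathcal A$ holds and they have $h^\beta$-optimal points within distance $2h$ of each other.

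**Lemma 3.** *Distinct targets $z,z'$ collide with probability at most $L^C(h^{\beta-1}/|z-z'|)^d$.*

*Proof.* Let $w=(z-z')/|z-z'|$, and note that $\nabla d_{z'}-\nabla d_z=2De^{\mathsf T}(z-z')$. By (C.1) and the modulus of continuity, a collision implies the following event $E_Q$ for some cube $Q$ of level $j$: the event $\mathcal A$ holds, $Q$ contains an $h^\beta$-optimal point for $z$, and

$$|De(x_Q)^{\mathsf T}w|\le\zeta:=CLh^{\beta-1}/|z-z'| .$$

For $|\theta|\le L^{-7}$ let $g_\theta(y)=\langle\theta,y-x_Q\rangle$. If $\nu=\infty$, multiply it by the Gaussian correlation of $y$ and $x_Q$. Its RKHS norm is at most $C|\theta|$. Shift $F$ by $a\,g_\theta$, where

$$a=\big(w,\ -2\langle e(x_Q)-z,w\rangle\exp(-v(x_Q))\big).$$

The vector $a$ is orthogonal to $\nabla\ell_z(F(x_Q))$. On $E_Q$ it is bounded and $F$ is Lipschitz, so the shift changes $d_z(y)$ by at most $CL^{-7}|y-x_Q|^2$. The shifted response has $\Lambda\le CL$, so $Q$ is low for its loss $d_z$. The shift also adds $\theta$ to $De(x_Q)^{\mathsf T}w$.

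The shift vanishes at $x_Q$ and depends only on $F(x_Q)$. We may therefore apply (G3) conditionally on $F(x_Q)$, and obtain

$$\mathbb P(E_Q)\le5\,\mathbb P\big(Q\text{ is low for }d_z,\ |De(x_Q)^{\mathsf T}w-\theta|\le\zeta\big)+\exp(-L^{12}/2).$$

Averaging over $\theta$ in the ball of radius $L^{-7}$ bounds the first term by $5(L^7\zeta)^d\,\mathbb P(Q\text{ is low for }d_z)$. Sum over $Q$ using Lemma 1. The remainder $h^{-d}\exp(-L^{12}/2)$ is less than $(h^{\beta-1}/2B)^d$. ∎

**Step 1: served targets.** Take an $\varepsilon$-accurate strategy with $\mathbb E\tau<\infty$, and put $t=2\varepsilon/a_0$. By Markov's inequality,

$$\mathbb P(\mathcal A,\ \hat x_k\text{ is }t\text{-optimal for }z_k)\ge a_0/2 .$$

Call target $k$ *served* if this event holds and some evaluated point lies within $h$ of $\hat x_k$. We choose $h$ so that $h^\beta\ge t$ and each target is served with probability at least $a_0/4$.

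For a verified strategy, take the least dyadic $h$ with $h^\beta\ge t$. The reported design is itself evaluated. No restriction on the strategy's knowledge of $F$ is needed.

For Theorem 3, take the least dyadic $h$ with $h^{\nu-1}\ge L^2t^\alpha$. Then $h^\beta\ge t$, because $\alpha/(\nu-1)\le1/\beta$. Suppose no evaluated point lies within $h$ of $\hat x_k$, and condition on the data, on $e$ and on $v(\hat x_k)$.

Let $\psi$ be smooth and supported in the unit ball, with $\psi(0)=0$ and $\partial_1\psi(0)=1$. Apply (G2) with the function $h^\nu\psi((\cdot-\hat x_k)/h)$, whose RKHS norm is bounded. It shows that $\partial_1v(\hat x_k)$ has conditional standard deviation at least $ch^{\nu-1}$.

On $\mathcal A$, however, $t$-optimality and (C.1) confine this Gaussian variable to a known interval of length $CLt^\alpha$. That has probability at most $C/L\le a_0/4$, as required.

In the two cases, $\delta:=h^{\beta-1}$ is at most $L^C\varepsilon^\alpha$ and $L^C\varepsilon^{\hat\alpha}$ respectively.

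**Step 2: a well-spread subset.** This step and the next are the Frostman and energy arguments of projection theory [Mattila (1995)]. Let $Z'\subset Z$ be maximal subject to having at most $(r/\delta)^d$ points in each ball of radius $r\ge\delta$.

By maximality, each point of $Z$ lies in a ball of some radius $r\ge\delta$ that contains at least $\frac12(r/\delta)^d$ points of $Z'$. Vitali's lemma gives a disjoint family of such balls whose triples cover $Z$. Hence

$$\mathcal K(Z,\delta)\le2\cdot3^d|Z'| .$$

**Step 3: counting evaluations.** Let $Y$ be the number of served targets in $Z'$. Let $X$ be the number of colliding ordered pairs in $Z'$, including equal pairs. Summing Lemma 3 over $O(L)$ dyadic shells around each target gives $\mathbb EX\le L^C|Z'|$.

Assign each served target to an evaluated point within $h$ of its design. Targets assigned to the same point collide, so $Y^2\le\tau X$. Therefore

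$$\frac{a_0}4|Z'|\le\mathbb EY\le(\mathbb E\tau\cdot\mathbb EX)^{1/2}.$$

Thus $\mathbb E\tau\ge L^{-C}\mathcal K(Z,\delta)$, which proves both lower bounds. ∎

## Appendix D. The upper bound in Theorem 3.

For $\nu\le2$ it follows from Theorem 1. Let $2<\nu<\infty$ and $L=\log(1/\varepsilon)$. We first show that an error in slope costs only its square, on average.

**Lemma 4.** *Fix $z$ and $\eta>0$. Let $x^*$ be a minimizer of $d_z$, let $\hat x$ be any random point, and put $R=d_z(\hat x)-m_z$. Let $E$ be the event $\{R\le\eta\exp(U)|\hat x-x^*|\}$. Then $\mathbb E[R1_E]\le C\eta^2$.*

*Proof.* Let $V=\exp v$. Let $w$ range over the constant $1$ and the $d$ coordinate functions, all of which lie in the RKHS. Then

$$\max_w|(wV)(\hat x)-(wV)(x^*)|\ge\frac{\exp(-U)}{2\sqrt d}\,|\hat x-x^*|.\tag{D.1}$$

The weights $\chi_u(F)=(1-|U-u|)_+$, for $u=0,1,\dots$, sum to one. Fix $u$ and put $t=4\sqrt d\,\eta\exp(2u+2)$. By (G1), it suffices to show that

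$$\mathbb E[\chi_uR1_E]\le Ct^2\exp(u)\,\mathbb P(U\ge u-3)^{1/2}.\tag{D.2}$$

For $t>1$ this follows from $R\le C\exp U$, so let $t\le1$. Regard $m=m_z$ as a function of $F$, let $F+tw$ denote a shift of the coordinate $v$, and put

$$D_w=2m(F)-m(F+tw)-m(F-tw)+2t^2\exp U .$$

For every $x$ we have $m(F\pm tw)\le d_z(x)\pm t(wV)(x)+t^2\exp U$. Using $x^*$ for both signs gives $D_w\ge0$. Using $x^*$ for one sign and $\hat x$ for the other gives

$$D_w\ge t\,|(wV)(\hat x)-(wV)(x^*)|-R .$$

By (D.1), it follows that $R1_E\le\sum_wD_w$ wherever $\chi_u>0$.

Let $G(F)=m(F+tw)-m(F)$, so that $|G|\le2t\exp U$. Let $\Gamma$ be the Cameron–Martin density of the law of $F-tw$, so that $\mathbb E(\Gamma-1)^2\le Ct^2$. Then

$$\mathbb E\big[\chi_u(F)\,(G(F-tw)-G(F))\big]=\mathbb E\big[G(F)\,(\chi_u(F+tw)\Gamma-\chi_u(F))\big].$$

The last factor vanishes unless $|U-u|\le3$, and its absolute value is at most $2t+|\Gamma-1|$. Since $D_w=G(F-tw)-G(F)+2t^2\exp U$, the Cauchy–Schwarz inequality gives (D.2). ∎

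**Step 1: elimination.** The function $\bar\ell_k=\log(1+\ell_k)$ has uniformly bounded gradient and Hessian. Put $f_k=\bar\ell_k\circ F$. Let $\Pi_QF$ be the tensor-product polynomial interpolant on an equally spaced grid of $\lceil\nu\rceil^d$ points in $Q$.

The event $\mathcal G=\{\|F\|_\nu\le L\}$ fails with probability at most $C\exp(-cL^2)$. On it, Taylor's formula and the reproduction of polynomials give

$$\sup_Q|D^i(F-\Pi_QF)|\le CL^2h^{\nu-i},\qquad i=0,1.\tag{D.3}$$

Begin by examining $\Omega$. At each level, evaluate the grids of the examined cubes. Keep a cube $Q$ if, for some $k$, the value $\min_Q\bar\ell_k(\Pi_QF)$ is within $2L^3h^2$ of its least value over the examined cubes. Next examine the children of the kept cubes. Stop at the first side length $h_*$ with $h_*^{\nu-1}\le\sqrt\varepsilon\,L^{-5}$.

On $\mathcal G$, (D.3) and induction show that every cube containing a minimizer of some $d_k$ is kept. They also show that every kept cube has $\min_Qf_k\le\min f_k+4L^3h^2$ for some $k$, and hence $n_Q\ge1$. Off $\mathcal G$ the cost is at most $C\varepsilon^{-d}$. By Lemma 2, the expected cost is at most

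$$L^C\mathcal K(Z,h_*)\le L^{C'}\mathcal K(Z,\varepsilon^{\hat\alpha}).$$

**Step 2: the report.** Draw $\tilde F$ from the posterior, and let $\hat x_k$ minimize $\tilde f_k=\bar\ell_k\circ\tilde F$. The draw has the prior law and produces the same data as $F$. Suppose that both $F$ and $\tilde F$ satisfy $\mathcal G$. Then $\hat x_k$ and any minimizer $x_k^*$ of $d_k$ lie in the union of the last kept cubes.

On each of these cubes, (D.3) gives

$$|f_k-\tilde f_k|\le CL^2h_*^\nu,\qquad|\nabla(f_k-\tilde f_k)|\le CL^3h_*^{\nu-1}.$$

So $f_k-\tilde f_k$ is $CL^3h_*^{\nu-1}$-Lipschitz on their union. For points at least $h_*$ apart, use the first bound. Closer points lie in intersecting cubes, and we use the second bound through a common point that lies between them in each coordinate.

Since $\tilde f_k(\hat x_k)\le\tilde f_k(x_k^*)$, we get $f_k(\hat x_k)-f_k(x_k^*)\le CL^3h_*^{\nu-1}|\hat x_k-x_k^*|$. Thus the event of Lemma 4 holds with $\eta=\sqrt\varepsilon/L$. The expected excess loss is therefore at most

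$$C\varepsilon/L^2+C\exp(-cL^2)\le\varepsilon.\qquad∎$$

## Appendix E. Proof of Proposition 2.

Let $t$ be the first coordinate of $x$, and let $F_0(x)=(t,\ \log(1+(1-t)^2))$. Let $\pi x$ be the pilot point nearest to $x$, and put $Y=\sup_x|F(x)-F(\pi x)|$. Then $\mathbb EY\to0$ as $n_0\to\infty$. Fix a small $\kappa>0$. By full support and Doob's inequality, the event

$$\|F-F_0\|_\infty\le\kappa,\qquad Y\le\kappa,\qquad\sup_{n\ge n_0}\mathbb E_nY\le\kappa$$

has probability at least $c$ for all large $n_0$.

On this event $d_1(x)=\frac32+2(t-\frac12)^2+O(\kappa)$, and the best pilot loss is $\frac32+O(\kappa)$. Every design that is at least as good has $t=\frac12+O(\sqrt\kappa)$. So at all times $(e^*)^2=\frac14+O(\sqrt\kappa)$ and $\exp v^*=\frac54+O(\sqrt\kappa)$.

The integrand of $\tilde I_{1,n}$ is then a uniformly Lipschitz function of $F(x)$. Replacing $F(x)$ by the observed value $F(\pi x)$ gives, for all $n\ge n_0$,

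$$\tilde I_{1,n}(x)=\big(\tfrac14-t^2\big)_++\big(\tfrac14-(1-t)^2\big)_++O(\sqrt\kappa).$$

This is close to $\frac14$ at $t=0$ and close to $0$ at every improving design. For small $\kappa$, no improving design is ever chosen.

Finally, two independent uniform points almost surely have different losses. The set of minimizers therefore has Lebesgue measure zero, and almost surely contains no pilot point. ∎
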